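# A Dual Contrast and Global Convergence Conditions for Iterative Inversion with a Linear First Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iterative inversion (II) algorithms for blind source separation drive a nonlinear correlation matrix $E[f(y)g^T(y)]$ to the identity. Their known stability conditions are local. We obtain global conditions when $f$ is linear, a case that has been regarded as having no cost function. For real, noiseless, instantaneous mixtures and a regular, odd, increasing $g$, we show that the mean iterations descend a contrast built from a convex conjugate. We then prove that, with small steps, they separate any number of independent sources from almost every initial matrix in two settings. In the first, $g(y)=\alpha y+y^3$ with $\alpha\ge0$, and the excess kurtoses lie in $[0,17(1+\alpha^2/3)]$, at most one being zero. In the second, $g$ is a sufficiently dilated smooth sigmoid, and the sources are bounded and symmetric, with kurtoses of the matching sign bounded away from zero. Some upper bound on the kurtosis is necessary for $g(y)=y^3$: we exhibit 273 sources of kurtosis about 160 that satisfy the local conditions and yet produce a nonseparating attractor.**

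***Index Terms*—Blind source separation (BSS), convex duality, equivariant learning algorithms, global convergence, independent component analysis (ICA), spurious equilibria.**

## I. INTRODUCTION

BLIND source separation (BSS) seeks to recover independent signals when only mixtures of them can be measured. An algorithm for this task knows nothing about the mixing system, so it cannot be started close to the solution. Its behavior far from separation is therefore as important as its local stability.

We consider the real, noiseless, instantaneous model

$$x=Hs,\qquad y=Wx=Gs,\qquad G=WH, \tag{1}$$

where $H$ and $W$ are invertible $N\times N$ matrices and $N\ge2$. The sources $s_k$ are independent, with zero mean, unit variance and kurtoses $\kappa_k=E[s_k^4]-3$. We call $W$ *separating* if $G$ has exactly one nonzero entry in each row and column.

Let $f$ and $g$ act component-wise and put $R=E[f(y)g^T(y)]$. Cruces-Alvarez, Cichocki and Castedo-Ribas [1] derived the two iterative inversion algorithms

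$$\text{II1:}\quad W^{(n+1)}=\big(I+\mu(R^{(n)}-I)\big)^{-1}W^{(n)}, \tag{2}$$

$$\text{II2:}\quad W^{(n+1)}=W^{(n)}-\mu(R^{(n)}-I)W^{(n)}. \tag{3}$$

The second is the rule of Cichocki and Unbehauen [2]. The *equilibria* of both are the invertible solutions of $R=I$. Theorem 1 of [1] gives the following conditions for the local stability of a separating equilibrium at small $\mu$. With $f_i=f(y_i)$ and $g_i=g(y_i)$, for all $i\ne j$,

$$\begin{aligned}
&E[f_i'y_ig_i]+E[f_iy_ig_i']>0,\\
&E[f_i']E[y_jg_j]+E[f_j']E[y_ig_i]>0,\\
&E[f_i']E[f_j']E[y_ig_i]E[y_jg_j]>E[g_i']E[g_j']E[y_if_i]E[y_jf_j].
\end{aligned} \tag{4}$$

When $g$ is linear, (3) is the natural gradient algorithm [3], [4]. If that algorithm is unstable, a standard remedy is to interchange the two functions, so that $f$ becomes linear [1], [3], [5]. For $f(y)=y$ and increasing $g$, conditions (4) reduce to

$$E[g_i']E[g_j']E[y_i^2]E[y_j^2]<1,\qquad i\neq j. \tag{5}$$

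The interchanged rule is described in [1, Sec. V-C] as one that descends no cost function.

The global results known to us concern gradient methods. Cheung and Xu [6] proved global convergence of the information-theoretic approach for two sources and a cubic nonlinearity. Boumal [7] and Jin [8] showed that the fourth-power contrast on the orthogonal group has no spurious local maxima in any dimension. Without an orthogonality constraint, the recent account of Forré [9] proves local stability for the natural gradient algorithm and points out that other attractors can exist. We know of no global result for the interchanged rule.

In this paper we show that the interchanged rule does have a cost function. We use it to turn (5) into a guarantee of global separation, for every $N$ and without prewhitening, in two families of nonlinearities and sources. We also prove that (5) alone cannot give such a guarantee. Our results concern the mean iterations (2) and (3), as in Theorem 1 of [1], and their batch versions. When both functions are nonlinear we obtain only a perturbation result.

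Section II constructs the contrast, and Section III states the global stability results. Section IV treats step-size normalization and finite samples. Section V identifies the earlier ideas on which we build, and Section VI concludes. The longer proofs are in the appendixes.

## II. A DUAL CONTRAST FOR THE ITERATIVE INVERSION ALGORITHMS

From now on $f(y)=y$ unless stated otherwise. Let $u_i^T$ be the rows of $G$, and let $a_i$ be the columns of $A=G^{-1}$. With $\gamma(t)=\int_0^tg$, define

$$\Phi(u)=E[\gamma(u^Ts)],\qquad K(u)=\nabla^2\Phi(u)=E[g'(u^Ts)ss^T]. \tag{6}$$

We call the pair $(g,s)$ *admissible* if the following hold.

1) The function $g$ is odd and strictly increasing.
2) Either $g$ is a polynomial of degree $d$ and $E\|s\|^{d+1}<\infty$, or $g$ is real analytic and $s$ is bounded.
3) The matrix $K(u)$ is positive definite for every $u\ne0$.

The last condition is automatic if $g'>0$ and $E[ss^T]$ is invertible. This section uses only admissibility. In particular, it does not need independent or centered sources.

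### A. Construction of the Contrast

For an admissible pair, $\Phi$ is real analytic and strictly convex, and $\Phi(0)=0$, $\nabla\Phi(0)=0$. Consider its convex conjugate

$$\Phi^*(a)=\sup_u\{a^Tu-\Phi(u)\}.$$

The gradient of a finite, differentiable, strictly convex function on $\mathbb R^N$ is a homeomorphism onto an open convex set $\Omega$, and its inverse is the gradient of the conjugate [10, Th. 26.5]. By the inverse function theorem, $\Phi^*$ is analytic on $\Omega\setminus\{0\}$, with Hessian $K(u)^{-1}$ at $a=\nabla\Phi(u)$.

Let $\mathcal D$ be the open set of invertible matrices with columns in $\Omega$. On it we define the *dual contrast*

$$V(A)=\sum_{i=1}^N\Phi^*(a_i)-\log|\det A|. \tag{7}$$

Put $F(A)=A(R-I)$. Algorithms (2) and (3) become, respectively,

$$A^+=A+\mu F(A),\qquad A^+=A+\mu F(A)\big(I-\mu(R-I)\big)^{-1}. \tag{8}$$

Since $AR=E[s\,g^T(y)]$, column $i$ of $F$ is $\nabla\Phi(u_i)-a_i$. Column $i$ of $\nabla V$ is $\tilde u_i-u_i$, where $\tilde u_i=\nabla\Phi^*(a_i)$. As $a_i=\nabla\Phi(\tilde u_i)$, these columns are related by

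$$F_i=-\bar K_i\,(\nabla V)_i,\qquad \bar K_i=\int_0^1K\big(u_i+t(\tilde u_i-u_i)\big)\,dt\succ0. \tag{9}$$

Thus the differential equation $\dot A=F(A)$ associated with both algorithms is, on $\mathcal D$, the gradient flow of $V$ in a Riemannian metric.

### B. Convergence to Equilibria

At an equilibrium $a_i=\nabla\Phi(u_i)$ for all $i$. Hence the equilibria lie in $\mathcal D$ and are exactly the critical points of $V$. At such a point, the Hessian of $V$ in a direction $Z=[z_1,\dots,z_N]$ is

$$\mathcal Q(Z)=\sum_{i=1}^N z_i^TK(u_i)^{-1}z_i+\operatorname{tr}(GZGZ). \tag{10}$$

*Theorem 1:* Let $(g,s)$ be admissible and let $\mathcal C$ be a compact set of invertible matrices. There is $\mu_0>0$ such that both II algorithms have the following properties for every constant step-size $\mu\in(0,\mu_0)$.

1) They converge to an equilibrium from every $W^{(0)}\in\mathcal C$.
2) For Lebesgue-almost every $W^{(0)}\in\mathcal C$, the form $\mathcal Q$ is positive semidefinite at the limit.
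3) Every equilibrium at which $\mathcal Q$ is positive definite is asymptotically stable and attracts at a geometric rate.

The proof is given in Appendix I.

The dual contrast describes one of the two orderings of the functions. The next result relates the two orderings at every equilibrium, separating or not. When one function is linear, it extends the interchange property of [1, Corollary 3].

*Proposition 1:* Let $(g,s)$ be admissible. The pairs $(\mathrm{id},g)$ and $(g,\mathrm{id})$ have the same equilibria. At each of them, both linearized differential equations have real spectra and the same number $n_0$ of zero eigenvalues. Their numbers $n_1,n_2$ of unstable eigenvalues satisfy

$$n_0+n_1+n_2=N(N-1)/2.$$

*Proof:* The interchange transposes $R$. Write $G=(I+X)G_*$ near an equilibrium $G_*$. Let $\mathcal TX=X^T$, and let $\mathcal L$ be the positive definite operator that multiplies row $i$ of $X$ by $E[g'(y_i)yy^T]$. The first variation of $E[g(y)y^T]$ is $(\mathcal L+\mathcal T)X$. The linearizations are therefore $\dot X=-(\mathcal L+\mathcal T)X$ for $(g,\mathrm{id})$, and $\dot X=-(I+\mathcal{TL})X$ for $(\mathrm{id},g)$.

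The invertible symmetric operator $\mathcal S=\mathcal L^{1/2}\mathcal T\mathcal L^{1/2}$ has $N(N-1)/2$ negative eigenvalues, as $\mathcal T$ does. Now $I+\mathcal{TL}$ is similar to $I+\mathcal S$, while $\mathcal L+\mathcal T$ is congruent to $I+\mathcal S^{-1}$. Thus the three numbers count the eigenvalues of $\mathcal S$ that equal $-1$, lie below $-1$, and lie in $(-1,0)$. ∎

## III. GLOBAL STABILITY ANALYSIS

We say that an algorithm *separates globally* if, for every compact set $\mathcal C$ of invertible matrices, there is $\mu_0>0$ with the following property. For each constant $\mu\in(0,\mu_0)$, the iterates converge geometrically to a separating matrix from almost every $W^{(0)}\in\mathcal C$.

Let us first evaluate (10) at separation. After reordering the outputs, $G=\operatorname{diag}(t_i)$, where $E[t_is_ig(t_is_i)]=1$ determines $t_i$ up to sign. Each $K(u_i)$ is diagonal, and all its diagonal entries except the $i$th equal $\sigma_i=E[g'(y_i)]$. Hence

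$$\mathcal Q(Z)=\sum_i\Big(t_i^2+\frac1{K_{ii}(u_i)}\Big)Z_{ii}^2+\sum_{i<j}\Big(\frac{Z_{ji}^2}{\sigma_i}+\frac{Z_{ij}^2}{\sigma_j}+2t_it_jZ_{ij}Z_{ji}\Big). \tag{11}$$

This form is positive definite exactly when (5) holds. Our main result also controls all the other equilibria.

*Theorem 2:* Let $f(y)=y$ and let $N\ge2$ be arbitrary. Assume that one of the following holds.

(A) $g(y)=\alpha y+y^3$ with $\alpha\ge0$, the kurtoses satisfy

$$0\le\kappa_k\le17\,(1+\alpha^2/3),$$

and at most one of them is zero.

(B) $g(y)=h(\epsilon y)/\epsilon$, where $h$ is odd and real analytic, $h'>0$, $h'(0)=1$, and the derivatives of $h$ of orders 3, 5 and 7 are bounded. The sources are symmetric, with $|s_k|\le B$ and $h'''(0)\kappa_k\ge\delta>0$. Finally, $0<\epsilon\le\epsilon_0$, for a constant $\epsilon_0>0$ that depends only on $h$, $B$ and $\delta$.

Then $\mathcal Q$ is positive definite at every separating equilibrium and takes a negative value at every other equilibrium. Consequently, both II algorithms separate globally.

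The proof is given in Appendixes II and III.

Case (A) requires no symmetry and no moments beyond the fourth. With $\alpha=0$ it covers, for example, Laplacian and centered exponential sources. Every family of sources with finite positive kurtoses is covered by a suitable $\alpha$.

In case (B), take $h=\tanh$. Uniform sources and equiprobable pulse amplitude modulation sources have $|s_k|\le\sqrt3$ and $\kappa_k\le-6/5$. A single value of $\epsilon$ therefore works for all mixtures of such sources, in every dimension.

For the cubic family, direct calculation gives

$$\begin{gathered}
\Phi(u)=\tfrac\alpha2\|u\|^2+\tfrac34\|u\|^4+\tfrac14\sum_k\kappa_ku_k^4,\\
\partial_k\Phi=\sigma(1+c_k)u_k,\qquad K=\sigma\operatorname{diag}(1+3c_k)+6uu^T,
\end{gathered} \tag{12}$$

where $\sigma=\alpha+3\|u\|^2$ and $c_k=\kappa_ku_k^2/\sigma$. Here, and whenever a single vector $u$ is under discussion, $u_k$ denotes its $k$th coordinate. These formulas show that nothing is lost in passing from local to global stability within the stated range.

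*Corollary 1:* Let $g(y)=\alpha y+y^3$ with $\alpha\ge0$. Suppose that no two kurtoses have opposite signs and that none exceeds $17(1+\alpha^2/3)$. If (5) holds, both II algorithms separate globally. If (5) fails, no separating equilibrium is asymptotically stable.

*Proof:* At separation $\sigma_it_i^2=(1+\kappa_it_i^2/\sigma_i)^{-1}$. Under the sign hypothesis, (5) thus says that $\kappa_i+\kappa_j>0$ for all $i\ne j$, which gives (A). If $\kappa_i+\kappa_j<0$ for some pair, (11) takes a negative value, and (9) gives an unstable eigenvalue. If $\kappa_i=\kappa_j=0$, then $\Phi$ is invariant under rotations of these two coordinates, so the equilibrium is not isolated. ∎

One might expect larger kurtoses to make separation easier, and hence expect the upper bound in (A) to be removable. It is not.

*Theorem 3:* Let $f(y)=y$, $g(y)=y^3$ and $N=273$, and let every source have kurtosis

$$\kappa_*=\frac{1422993}{8917}\approx159.6.$$

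Then (4) holds. Nevertheless, for all small $\mu$, both II algorithms have an asymptotically stable equilibrium at which no source contributes more than 6% of the power of any output.

The proof, in Appendix IV, uses a finite projective plane. For $\alpha=0$, it follows that the supremum of the constants that could replace 17 in (A) lies between 17 and 160.

We finish with a weaker statement for two nonlinear functions.

*Corollary 2:* Assume (A) or (B), with symmetric sources, and fix $\mathcal C$ and $\mu<\mu_0$ as in Theorem 1. Let $f(y)=y+\tau\varphi(y)$, where $\varphi$ has a bounded continuous derivative. For either algorithm, the measure of the set of $W^{(0)}\in\mathcal C$ from which it fails to converge to a separating matrix tends to zero as $\tau\to0$.

*Proof:* For $\tau=0$ there are finitely many separating equilibria. Each is the center of a closed ball, in a suitable norm, that the iteration contracts into its interior. The iteration depends continuously on $\tau$ in the local $C^1$ topology, so this remains true for small $\tau$.

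At any separating matrix, symmetry gives $E[g(y_j)]=0$. Hence $R$ is diagonal and the next iterate is also separating. Iterating from the center of a ball therefore shows that its unique fixed point is separating.

Almost every unperturbed orbit enters the interior of one of the balls in finitely many steps. The perturbed orbit with the same starting point does so too when $\tau$ is small enough. Dominated convergence completes the proof. ∎

## IV. PRACTICAL CONSIDERATIONS AND STEP-SIZE NORMALIZATION

The constant $\mu_0$ above depends on the set of initial matrices and on the unknown mixing system. In case (A), a normalization computed from the outputs removes this dependence.

*Theorem 4:* Assume (A), and let $0<\eta<1/24$. The II1 algorithm with step-size

$$\mu^{(n)}=\frac{\eta}{1+\alpha E\|y^{(n)}\|^2+E\|y^{(n)}\|^4} \tag{13}$$

converges geometrically to a separating matrix from almost every $W^{(0)}\in\mathbb R^{N\times N}$.

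The proof is given in Appendix V.

In batch operation, the expectation in $R$ is replaced by an average over $L$ observations. Theorem 1 does not use independence, so it also applies to this average.

*Corollary 3:* Assume (A) or (B), with independent and identically distributed observations, and let $\zeta>0$. With probability one, the following holds for all large $L$. For every compact set $\mathcal C$ of invertible matrices and every sufficiently small constant step-size, both batch algorithms converge from almost every $W^{(0)}\in\mathcal C$ to a matrix within $\zeta$ of a separating equilibrium.

*Proof:* By the strong law of large numbers, the empirical version $\Phi_L$ of $\Phi$ converges almost surely to $\Phi$ in $C^2$ on compact sets. The empirical distribution is admissible for large $L$. This follows from invertibility of the sample second-moment matrix if $g'>0$, and from homogeneity if $g(y)=y^3$.

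The empirical equilibria satisfy $\Phi_L(u_i)\le u_i^T\nabla\Phi_L(u_i)=1$ and $a_i=\nabla\Phi_L(u_i)$. By convexity, $G$ and $G^{-1}$ are therefore bounded uniformly for large $L$. Any limit point, as $L\to\infty$, of empirical equilibria with $\mathcal Q\succeq0$ is an equilibrium for $\Phi$ with $\mathcal Q\succeq0$. It is separating by Theorem 2. Now apply Theorem 1 to the empirical distribution. ∎

## V. RELATION WITH EXISTING RESULTS

### A. Local Stability and Duality

Formula (11) recovers Corollary 2 of [1] for increasing $g$, and identifies (5) as the condition for a nondegenerate minimum of $V$. The effect of interchanging the functions at separating points was studied in [1], [3] and [5].

Pairing the critical points of two functionals by convex conjugation is a classical idea; see Toland [11]. A conjugate also appears in Hopfield's energy for graded neurons [12]. What we add is the contrast (7) and the identity (9) for the II algorithms. The passage from descent to convergence follows Absil, Mahony and Andrews [13], and the exclusion of saddles follows Lee *et al.* [14].

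### B. Contrasts on the Orthogonal Group

The test direction in Appendix III adapts the rank-two, maximum-entry pivot used by Jin [8] for the theorem first proved by Boumal [7]. There the relevant doubly stochastic matrix consists of the squared entries of an orthogonal matrix. Here it has entries $G_{ik}(G^{-1})_{ki}$, and the curvatures enter through their inverses. Theorem 3 shows that the two problems have different answers, since the orthogonal problem has no spurious optimum for any common positive kurtosis.

Two-valued matrices built from projective planes were used by Banica, Nechita and Życzkowski [15] to study local maxima of the entrywise 1-norm on the orthogonal group. Appendix IV uses a nonorthogonal matrix of the same kind.

## VI. CONCLUSION

When the first function is linear and the second is admissible, the II algorithms descend a dual contrast and converge for small steps. Under (A) or (B), they reach a separating solution from almost every starting point, for any number of sources. For large kurtosis, local stability of the cubic rule no longer implies global separation.

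We have not determined the exact kurtosis threshold. We also leave open kurtoses of mixed sign, the signum nonlinearity, and almost-everywhere convergence when both functions are nonlinear.

## APPENDIX I
## CONVERGENCE TO EQUILIBRIA

We prove Theorem 1. The map $W\mapsto A$ is a diffeomorphism, so we regard $\mathcal C$ as a set of matrices $A$. The letter $C$ denotes positive constants.

*Step 1: An absorbing set.* We claim that there is a compact set $\mathcal C_0\subset\mathcal D$ with the following property. For every compact set $\mathcal C$ of invertible matrices, the solutions of $\dot A=F(A)$ that start in $\mathcal C$ exist for all $t\ge0$ and lie in $\mathcal C_0$ after some time $t_0(\mathcal C)$.

Admissibility implies $E|u^Ts|>0$ for $u\ne0$. Jensen's inequality then gives $\Phi(u)\ge\gamma(\|u\|/C)$, so $\Phi$ is coercive.

Suppose first that $g$ is unbounded. Then $\Phi$ is superlinear and $\Omega=\mathbb R^N$. We have $\Phi^*(a)\ge\max\{0,\|a\|-C\}$ and $|\det A|\le\prod_i\|a_i\|$. On a sublevel set of $V$, the columns are therefore bounded and $|\det A|$ is bounded away from zero. Hence the sublevel sets are compact.

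At an equilibrium, $\Phi(u_i)+\Phi^*(a_i)=u_i^Ta_i=1$. This bounds both $\Phi^*(a_i)$ and $\|u_i\|$, so all critical values of $V$ are less than some $v_0$. By (9), $\dot V$ is bounded above by a negative constant on each compact set $\{v_0\le V\le v_1\}$. We may take $\mathcal C_0=\{V\le v_0\}$.

Suppose next that $g$ is bounded, so that $\|\nabla\Phi\|\le b$ for some $b$. The equation $\dot a_i=\nabla\Phi(u_i)-a_i$ gives $\|a_i(t)\|\le e^{-t}\|a_i(0)\|+b$. Moreover,

$$\frac d{dt}\log|\det A|=\operatorname{tr}R-N\ge\sum_i\Phi(u_i)-N.$$

Since $|\det G|\le\prod_i\|u_i\|$, the right side is at least 1 whenever $|\det A|\le d_0$, for a suitable $d_0>0$. Solutions are thus global. After a time that is uniform on $\mathcal C$, they remain in the compact set

$$\mathcal C_1=\{A:\ \|a_i\|\le b+1\text{ for all }i,\ |\det A|\ge d_0\}.$$

As $A$ ranges over $\mathcal C_1$, the vectors $\nabla\Phi(u_i)$ have a compact convex hull $S\subset\Omega$. By variation of constants, the distance from $a_i(t)$ to $S$ then decays exponentially, uniformly on $\mathcal C$. We take for $\mathcal C_0$ the matrices of $\mathcal C_1$ whose columns lie in a fixed compact neighborhood of $S$ inside $\Omega$.

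*Step 2: Confinement of the iterates.* Choose a compact neighborhood $\mathcal C_2\subset\mathcal D$ of $\mathcal C_0$. Enlarge $\mathcal C$ to contain it, and take $t_0=t_0(\mathcal C)\ge1$.

Both maps (8) equal $A+\mu F(A)+O(\mu^2)$ on compact sets. By the usual Gronwall estimate for Euler's method, their iterates are within $O(\mu)$ of the flow for $n\mu\le3t_0$, uniformly on $\mathcal C$. Put $n_*=\lceil t_0/\mu\rceil$. For small $\mu$, the iterates with $n_*\le n\le2n_*$ lie in $\mathcal C_2$. Restarting at multiples of $n_*$ shows that all iterates with $n\ge n_*$ do so. In particular, the whole orbits lie in a compact set $\mathcal C_3$ of invertible matrices that does not depend on $\mu$.

*Step 3: Convergence.* For small $\mu$, Taylor's formula and (9) give, on $\mathcal C_2$,

$$V(A)-V(A^+)\ge\frac\mu C\|\nabla V(A)\|^2,\qquad \|A^+-A\|\le C\mu\|\nabla V(A)\|. \tag{14}$$

Thus $V(A^{(n)})$ eventually decreases to a limit $V_\infty$. Put $e_n=V(A^{(n)})-V_\infty$ for $n\ge n_*$. If some $e_n$ vanishes, the orbit is stationary from then on.

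Otherwise we use the Łojasiewicz inequality [13]: near any point $A_*$, an analytic $V$ satisfies $|V-V(A_*)|^\vartheta\le C\|\nabla V\|$ for some $\vartheta\in(0,1)$. By compactness, one choice of $\vartheta$ and $C$ serves near all of $\mathcal C_2\cap\{V=V_\infty\}$. For large $n$, (14) then yields

$$\|A^{(n+1)}-A^{(n)}\|\le C\,\frac{e_n-e_{n+1}}{e_n^\vartheta}\le\frac{C}{1-\vartheta}\big(e_n^{1-\vartheta}-e_{n+1}^{1-\vartheta}\big).$$

The orbit has finite length, so it converges. Its limit is a fixed point of (8), which proves assertion 1.

*Step 4: Exclusion of saddles.* At an equilibrium, both maps have Jacobian $I-\mu\mathcal K\nabla^2V$, where $\mathcal K$ is block diagonal with blocks $K(u_i)$. The eigenvalues of $\mathcal K\nabla^2V$ are real and have the same signs as those of $\nabla^2V$. They are uniformly bounded because all equilibria lie in $\mathcal C_0$. This proves assertion 3.

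If $\mathcal Q$ takes a negative value, the Jacobian has an eigenvalue greater than 1. We use the following consequence of the center-stable manifold theorem [16, Th. III.7]. A fixed point of a $C^1$ local diffeomorphism with such an eigenvalue has an open neighborhood in which the points whose forward orbits never leave it lie in a submanifold of positive codimension.

Countably many such neighborhoods cover all these equilibria. Hence an orbit converging to one of them eventually meets a fixed null set. On $\mathcal C_3$ the Jacobian of the iteration is $I+O(\mu)$, so it is invertible, and preimages of null sets are null. Assertion 2 follows. ∎

## APPENDIX II
## ESTIMATES FOR A SINGLE OUTPUT

Under (A) or (B) the pair $(g,s)$ is admissible, by (12) or because $g'>0$. The following lemma contains all the further information that we need about the sources.

*Lemma 1:* Assume (A) or (B). Let $u^T\nabla\Phi(u)=1$ and $\sigma=E[g'(u^Ts)]$. There are numbers $c_k\ge0$, with $c_k>0$ whenever $\kappa_ku_k\ne0$, such that

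$$\partial_k\Phi(u)=\sigma(1+c_k)u_k \tag{15}$$

and

$$\sigma\,z^TK(u)^{-1}z\le\sum_k\frac{z_k^2}{1+\lambda c_k}\qquad\text{for all }z\perp u. \tag{16}$$

In case (A), $\lambda=3$ and $c_k\le\frac{17}3u_k^2/\|u\|^2$. In case (B), $\lambda=\frac52$ and $c_k\le\frac16$.

*Proof in case (A):* Formulas (12) give (15) and (16). The normalization implies $\alpha\|u\|^2\le1$, so $\sigma\ge(3+\alpha^2)\|u\|^2$. The bound on $c_k$ follows.

*Proof in case (B):* All implied constants depend only on $h$, $B$ and $\delta$. We have $\sup|g^{(n)}|=O(\epsilon^{n-1})$ for $n=3,5,7$. Write $y=u^Ts$, and note that $E[y^4]=O(\|u\|^4)$.

The quantity $E[yg(y)]=\|u\|^2+O(\epsilon^2\|u\|^4)$ increases along rays. For small $\epsilon$ it exceeds 1 on the sphere $\|u\|=2$. The normalization therefore forces $\|u\|\le2$. Consequently,

$$\sigma=1+O(\epsilon^2),\qquad m:=E[g'''(y)]=\epsilon^2h'''(0)+O(\epsilon^4).$$

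Let $\xi,\xi'$ be symmetric, bounded by $B$, and independent of a random variable $Y$. By Taylor's formula, the difference $E\phi(Y+t\xi')-E\phi(Y+t\xi)$ is $O(t^2\sup|\phi''|)$. More precisely, it equals

$$\tfrac{t^2}2\big(E\xi'^2-E\xi^2\big)E\phi''(Y+t\xi)+O\big(t^4\sup|\phi^{(4)}|\big). \tag{17}$$

We use the zero-bias transform of Goldstein and Reinert [17]. Let $s_k^*$ have density $t\mapsto E[s_k1_{\{s_k>t\}}]$. It is symmetric, bounded by $B$, and satisfies $E[s_k\phi(s_k)]=E\phi'(s_k^*)$. In particular, $E[s_k^{*2}]=1+\kappa_k/3$. Write $y^{[k]}$ and $y^{[kl]}$ for $y$ with the indicated sources replaced by independent zero-biased versions.

Then $\partial_k\Phi=u_kE[g'(y^{[k]})]$. Define $c_k$ by $E[g'(y^{[k]})]=\sigma(1+c_k)$, so that (15) holds. By (17),

$$\sigma c_k=\tfrac16\kappa_km\,u_k^2+O(\epsilon^4u_k^4).$$

For small $\epsilon$, $c_k$ thus lies between two positive constant multiples of $\epsilon^2u_k^2$, and $c_k\le1/6$.

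Next apply (17) with $\xi'$ distributed according to $t^2\,dP_{s_k}(t)$, a probability law with second moment $3+\kappa_k$. This gives

$$K_{kk}=\sigma(1+3c_k)+mu_k^2+O(\epsilon^4u_k^4).$$

Put $d_k=E[g'''(y^{[k]})]-m=O(\epsilon^4u_k^2)$. For $k\ne l$, apply the first Taylor bound once for each of the two replacements. We obtain

$$K_{kl}=u_ku_lE[g'''(y^{[kl]})]=u_ku_l\big(m+d_k+d_l+O(\epsilon^6u_k^2u_l^2)\big).$$

For any vector $v$ we have $\sum_k|u_k|^3|v_k|\le4(\sum_ku_k^2v_k^2)^{1/2}$. It follows that

$$v^TKv\ge\sigma\sum_k(1+3c_k)v_k^2-O(\epsilon^2)(u^Tv)^2-O(\epsilon^4)\sum_ku_k^2v_k^2.$$

The last term is $O(\epsilon^2)\sum_kc_kv_k^2$. For small $\epsilon$ we conclude that

$$K\succeq\sigma(D-\nu uu^T),\qquad D=\operatorname{diag}\big(1+\tfrac{11}4c_k\big),$$

where $0\le\nu=O(\epsilon^2)$ and $\nu\|u\|^2\le1/2$.

If $z\perp u$, then $|u^TD^{-1}z|=|u^T(I-D^{-1})z|\le6(\sum_kc_k^2z_k^2)^{1/2}$. The Sherman–Morrison formula now gives

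$$\sigma z^TK^{-1}z\le\sum_kz_k^2\Big(\frac1{1+\frac{11}4c_k}+72\nu c_k^2\Big).$$

For $0\le c\le\frac16$ we have $(1+\frac52c)^{-1}-(1+\frac{11}4c)^{-1}\ge c/10$. Hence (16) holds for small $\epsilon$. ∎

## APPENDIX III
## INSTABILITY OF THE NONSEPARATING EQUILIBRIA

We prove Theorem 2. At any equilibrium, apply Lemma 1 to each row $u_i$, obtaining numbers $\sigma_i$ and $c_{ik}$. Then $A_{ki}=\sigma_i(1+c_{ik})G_{ik}$. Since $GA=AG=I$, the matrix with entries

$$P_{ik}=G_{ik}A_{ki}=\sigma_i(1+c_{ik})G_{ik}^2=\frac{A_{ki}^2}{\sigma_i(1+c_{ik})} \tag{18}$$

is doubly stochastic.

If $G=\operatorname{diag}(t_i)$, then $\sigma_it_i^2=1/(1+c_{ii})$, and at most one $c_{ii}$ vanishes. Thus (5) holds and (11) is positive definite. By Theorem 1, it remains to find a negative value of $\mathcal Q$ when $G$ is not separating.

*Choice of a pivot.* In this case some row of $P$ has at least two entries in $(0,1)$. Among all pairs $(i,j)$ with $0<P_{ij}<1$, choose one that maximizes $c_{ij}$. Write

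$$c=c_{ij},\qquad p=P_{ij},\qquad q=1-p.$$

At most one kurtosis vanishes, so $c>0$. Every nonzero entry of $P$ in row $i$ or column $j$ lies in $(0,1)$, so its coefficient is at most $c$. We can therefore define $\theta\in[0,1]$ by

$$\sum_{k\ne j}P_{ik}c_{ik}=q\theta c.$$

Summing (18) over row $i$ gives $1\le\sigma_i(1+c)\|u_i\|^2$. Hence $p\ge G_{ij}^2/\|u_i\|^2$, and Lemma 1 yields

$$c\le\tfrac{17}3\,p\qquad\text{in case (A)}. \tag{19}$$

*The test direction.* Let $e_j$ be the $j$th coordinate vector. For real $t$, take

$$z_i=e_j-G_{ij}a_i,\qquad z_l=-tA_{jl}\,a_i\quad(l\ne i).$$

We have $z_i\perp u_i$, and $a_i\perp u_l$ for $l\ne i$. The only possibly nonzero entries of $GZ$ are $(GZ)_{li}=G_{lj}$ and $(GZ)_{il}=-tA_{jl}$, for $l\ne i$. Thus

$$\mathcal Q(Z)=U_1-2tq+t^2U_2,$$

where

$$U_1=z_i^TK(u_i)^{-1}z_i,\qquad U_2=\sum_{l\ne i}A_{jl}^2\,a_i^TK(u_l)^{-1}a_i>0.$$

It suffices to prove $U_1U_2<q^2$.

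Let $\rho(r)=(1+r)/(1+\lambda r)$. By (16) and (18),

$$U_1\le\frac1{\sigma_i(1+c)}\Big(q^2\rho(c)+p\sum_{k\ne j}P_{ik}\,\rho(c_{ik})\Big).$$

The function $\rho$ is convex on $[0,c]$, so the sum is at most $q(1-\theta+\theta\rho(c))$. Therefore

$$U_1\le\frac q{\sigma_i(1+c)}\cdot\frac{1+c+(\lambda-1)cp(1-\theta)}{1+\lambda c}. \tag{20}$$

In the same way,

$$U_2\le\sigma_i\sum_{l\ne i}P_{lj}\sum_kP_{ik}(1+c_{ik})\,\frac{1+c_{lj}}{1+\lambda c_{lk}}.$$

The last fraction is at most 1 if $k=j$. It is at most $1+c$ if $k\ne j$ and $P_{lj}>0$. Hence

$$U_2\le q\,\sigma_i(1+c)(1+q\theta c). \tag{21}$$

By (20) and (21), it is enough to show that

$$\big[1+c+(\lambda-1)cp(1-\theta)\big](1+q\theta c)<1+\lambda c.$$

After expanding and dividing by $c>0$, this becomes

$$q\theta\big[1+c+(\lambda-1)cp(1-\theta)\big]<(\lambda-1)(q+p\theta). \tag{22}$$

*Verification of (22).* In case (B), the left side is at most $q(1+\frac52c)\le\frac{17}{12}q$. The right side is at least $\frac32q$, so (22) holds.

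In case (A), the inequality is clear if $\theta=0$. Otherwise put $r=\sqrt{17/3}\,p$, divide by $q\theta$, and use (19). It suffices to show that

$$1+\tfrac{17}3p-\frac{2p}q<\frac2\theta-2r^2(1-\theta).$$

The right side is at least $2-2(r-1)_+^2$, where $(\cdot)_+$ is the positive part. For $r\le1$ this follows from $1/\theta\ge2-\theta$, and for $r>1$ from $1/\theta+r^2\theta\ge2r$. After multiplication by $q$, we need only prove

$$1-\tfrac{14}3p+\tfrac{17}3p^2>2q\,(r-1)_+^2. \tag{23}$$

The left side equals $(r-1)^2+(2\sqrt{17/3}-\frac{14}3)p$, which exceeds $(r-1)^2+0.09p$. This proves (23) if $r\le1$ or $q\le\frac12$. In the remaining case, $0.42<p<0.5$ and $0<r-1<0.2$. Then $(2q-1)(r-1)^2<0.0064<0.09p$, so (23) holds again. ∎

## APPENDIX IV
## A NONSEPARATING ATTRACTOR

We prove Theorem 3. Condition (5), and hence (4), holds because $\kappa_*>0$.

*The equilibrium.* Let $M$ be the $273\times273$ incidence matrix of the projective plane over the field with 16 elements, and let $J=\mathbf 1\mathbf 1^T$. Every row and column of $M$ has 17 ones, and $MM^T=M^TM=16I+J$. For $\beta>0$, set

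$$G=\beta(52M-3J).$$

Each row has 17 entries equal to $49\beta$ and 256 entries equal to $-3\beta$. Thus $\|u_i\|^2=43121\beta^2$, and $\sigma=3\cdot43121\beta^2$ in (12). No source contributes more than $2401/43121<0.06$ of the power of an output.

Since $\kappa_*=3\cdot43121\cdot11/8917$, the coefficients in (12) at the large and small entries are, respectively,

$$c_1=\frac{26411}{8917},\qquad c_0=\frac{99}{8917}.$$

They satisfy $49(1+c_1)=192(1+c_0)$. Hence $\nabla\Phi(u_i)^T$ is row $i$ of $3\sigma\beta(1+c_0)(65M-J)$. Moreover,

$$(52M-3J)(65M-J)^T=54080\,I.$$

Choosing $\beta$ so that $162240\,\sigma\beta^2(1+c_0)=1$ therefore gives $R=I$. By Theorem 1, it remains to prove that $\mathcal Q$ is positive definite.

*Removal of the scale directions.* Write $z_i=z_i'+t_ia_i$ with $z_i'\perp u_i$. By homogeneity $K(u_i)u_i=3a_i$, and $GZ'$ has zero diagonal. Hence $\mathcal Q(Z)=\mathcal Q(Z')+\frac43\sum_it_i^2$. We may thus assume that $z_i\perp u_i$ for all $i$.

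Split $Z=Z_1+Z_0$, where $Z_1$ is supported on the ones of $M^T$ and $Z_0$ on its zeros. Norms and inner products of matrices in this appendix are those of Frobenius.

*The first term of (10).* Fix a row $u$ and the corresponding column $z$. With $\hat u=u/\|u\|$ and $D=\operatorname{diag}(1+3c_k)$, we have $K=\sigma(D+2\hat u\hat u^T)$. Therefore

$$\sigma z^TK^{-1}z\ge z^TD^{-1}z-2(\hat u^TD^{-1}z)^2.$$

Because $z\perp u$, we may subtract $I/(1+3c_1)$ from $D^{-1}$ in the last term. Only the 256 small coordinates then remain, and they carry a fraction $2304/43121$ of $\|\hat u\|^2$. Put $\omega=\frac{15}4(1+c_0)$. We have

$$\frac\omega{1+3c_1}>0.38,\qquad \omega\Big(\frac1{1+3c_0}-\frac{4608}{43121}\Big)>3.2.$$

The Cauchy–Schwarz inequality now gives

$$\omega\sigma\sum_iz_i^TK(u_i)^{-1}z_i\ge0.38\|Z_1\|^2+3.2\|Z_0\|^2. \tag{24}$$

*The second term of (10).* Put $Y=\frac14(M-\frac3{52}J)$. Then $G=208\beta Y$ and $\omega\sigma(208\beta)^2=1$. Hence

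$$\omega\sigma\operatorname{tr}(GZGZ)=\operatorname{tr}(YZYZ)=\langle Z,\mathcal YZ\rangle,$$

where $\mathcal Y$ is the symmetric operator $Z\mapsto(YZY)^T$. The singular values of $Y$ are $5/16$ on $\mathbf 1$ and 1 on $\mathbf 1^\perp$. The spectrum of $\mathcal Y$ therefore lies in $[-1,1]$.

Two distinct lines share only one point. A nonzero term of $\sum M_{ik}(Z_1)_{kl}M_{lj}(Z_1)_{ji}$ must thus have $i=l$ or $k=j$, and so

$$\operatorname{tr}(MZ_1MZ_1)=\|Z_1\mathbf 1\|^2+\|Z_1^T\mathbf 1\|^2-\|Z_1\|^2.$$

Also $|\operatorname{tr}(JZ_1MZ_1)|\le17\|Z_1\mathbf 1\|\,\|Z_1^T\mathbf 1\|$ and $\operatorname{tr}(JZ_1JZ_1)\ge0$. Since $17\cdot\frac3{52}<1$, we obtain

$$\langle Z_1,\mathcal YZ_1\rangle\ge-\tfrac1{16}\|Z_1\|^2. \tag{25}$$

*Combination of the bounds.* Let $b=3.2$ and $\mathcal B(Z)=\langle Z,(b+\mathcal Y)Z\rangle$, which is a positive definite form. The spectral theorem gives $(b+\mathcal Y)^{-1}\preceq(b-\mathcal Y)/(b^2-1)$. By the Cauchy–Schwarz inequality and (25),

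$$\|Z_1\|^4=\langle Z,Z_1\rangle^2\le\mathcal B(Z)\,\frac{b+1/16}{b^2-1}\,\|Z_1\|^2.$$

Thus $\mathcal B(Z)\ge2.83\|Z_1\|^2$. Together with (24), this gives, for $Z\ne0$,

$$\omega\sigma\mathcal Q(Z)\ge\mathcal B(Z)-2.82\|Z_1\|^2\ge\Big(1-\frac{2.82}{2.83}\Big)\mathcal B(Z)>0.\qquad∎$$

## APPENDIX V
## THE NORMALIZED STEP-SIZE

We prove Theorem 4. Let $\Lambda$ be the denominator of (13), and let $\Delta=R-I$. Since $\|R\|_2\le E[\|y\|\,\|g(y)\|]\le\Lambda-1$, we have $\mu\|\Delta\|_2\le\eta$. In particular, the iteration preserves invertibility.

Put $b_i=\nabla\Phi(u_i)$, so that column $i$ of $\Delta$ is $r_i=G(b_i-a_i)$. Let $v=-2\mu G^Tr_i$. Then $|v^Ts|\le2\mu\|r_i\|\,\|y\|\le\|y\|$. Hence $g'\le\alpha+12\|y\|^2$ between $y_i$ and $y_i+v^Ts$, and Taylor's formula gives

$$\Phi(u_i+v)\le\Phi(u_i)+v^Tb_i+24\eta\mu\|r_i\|^2.$$

We also have $\Phi^*(b_i)=u_i^Tb_i-\Phi(u_i)$ and $\Phi^*(a_i)\ge(u_i+v)^Ta_i-\Phi(u_i+v)$. Together these yield

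$$\Phi^*(b_i)-\Phi^*(a_i)\le\Delta_{ii}-(2-24\eta)\mu\|r_i\|^2.$$

The update is $a_i^+=(1-\mu)a_i+\mu b_i$, with $0<\mu<1$. By convexity, $\Phi^*(a_i^+)-\Phi^*(a_i)$ is at most $\mu$ times the last bound. Since $\mu\|\Delta\|_2\le1/2$, the logarithmic series gives

$$-\log\det(I+\mu\Delta)\le-\mu\operatorname{tr}\Delta+\mu^2\|\Delta\|_F^2.$$

Adding these estimates, we obtain

$$V(A^+)\le V(A)-(1-24\eta)\,\mu^2\|\Delta\|_F^2.$$

Every orbit therefore stays in a compact sublevel set of $V$. There $\mu$ is bounded below, and $\|\Delta\|_F$ is comparable to $\|\nabla V\|$ by (9). Thus (14) holds, and Step 3 of Appendix I shows that the orbit converges to an equilibrium.

At an equilibrium $F=0$, so the derivative of $\mu$ does not enter the Jacobian of the iteration. By the proof of Proposition 1, this Jacobian is similar to $I-\mu(I+\mathcal{TL})$. Since $\|\mathcal L\|\le\max_iE[g'(y_i)\|y\|^2]\le3\Lambda$, its eigenvalues lie in $[1-4\eta,1+4\eta]$. By Theorem 2, they are all below 1 at a separating equilibrium, while at any other equilibrium one of them exceeds 1.

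Finally, the iteration is analytic on each of the two components of the set of invertible matrices. Each component contains a separating equilibrium, where the Jacobian determinant is nonzero. That determinant therefore vanishes only on a null set, so preimages of null sets are null. The argument of Step 4 of Appendix I completes the proof. ∎
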